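# SHARP APPROXIMATION RATES FOR TIME STEPPING VERSUS SPACE-TIME REFINEMENT IN PARABOLIC OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much is lost when adaptive time stepping replaces local refinement in space-time. All results concern best approximation with $N$ degrees of freedom. Steps, orders and spatial meshes are arbitrary, but a mesh does not move within a step. Sums over $m$ independent time grids are allowed. For every space-time Besov class with integrability $0<q<2$ and smoothness strictly above the critical embedding line, we find the exact worst-case order, up to logarithms, in $L^2(L^2)$ and in $L^2(H^1)$. For every finite $m$ it is strictly worse than the order of space-time refinement. For any function, $m$ grids retain at least the fraction $m/(m+1)$ of the rate of prismatic space-time meshes, and this fraction cannot be improved for optimal controls with $C^k$ data. Finally we consider heat control with an obstacle constraint and smooth compatible data on a convex polytope of dimension $n\le3$. Linear elements on isotropic space-time meshes approximate the control at the rate $2/(n+1)$. If the free boundary has a nondegenerate moving point, the best rate of time stepping on one grid, with any orders in time and shape-regular linear elements in space, is exactly $6/(3n+4)$.

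**Subject classification.** 41A25, 49J20, 65M50, 65M60.

**Keywords.** parabolic optimal control, adaptive time stepping, space-time finite elements, nonlinear approximation, lower bounds

## 1. Introduction

There are two ways to adapt a mesh to an evolution problem. One can choose global time steps and attach a spatial mesh to each step, or one can refine locally in the space-time cylinder. Li, Liu, Ma and Yan [12] compared the two for parabolic optimal control with an obstacle constraint. Their experiments favoured space-time refinement when the control is not smooth, and they expected that a higher order in time would not close the gap. Space-time methods have since been studied extensively, see [5, 7, 11, 18]. Adaptive time stepping has also acquired an optimality theory, in which the competitors are time-slab meshes [6]. To choose between the two, one needs to know how good the best mesh of each kind can be.

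The closest earlier results are the following. Morin, Schneider and Schneider [13, 14] proved that local space-time refinement attains the $L^2$ rate $(1/s_1+n/s_2)^{-1}$ on Besov classes with $s_1$ derivatives in time and $s_2$ in space, both measured in $L^q$. They also showed that these classes almost characterize the rate. Actis, Morin and Schneider [1] obtained the same rate for time stepping under the different hypothesis
$$v\in B^{s_1}_{q_1,q_1}(0,T;L^2)\cap L^2(0,T;B^{s_2}_{q_2,q_2}).$$
Solver costs for prescribed refinement patterns are compared in [17]. We know of no earlier determination of the time stepping rate on the classes of [13, 14] for $q<2$, which is the range where uniform meshes do not suffice.

We find this rate. In the spirit of the multi-mesh strategy of [12], we allow the approximation to be a sum of $m$ time stepping functions on independent grids. For the $L^2$ norm put
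$$A=\frac1{s_1},\qquad B=\frac n{s_2},\qquad a=A\Big(\frac1q-\frac12\Big),\qquad b=B\Big(\frac1q-\frac12\Big),$$
and assume $0<q<2$ and $a+b<1$. Space-time refinement reaches accuracy $\varepsilon$ with about $\varepsilon^{-(A+B)}$ unknowns. Theorem 4.1 shows that $m$ time grids need $\varepsilon^{-E_m}$ unknowns in the worst case, up to logarithms, where
$$
E_m=\max\Big\{A+B\Theta_m,\ \frac{B\Theta_m}{1-a}\Big\},\qquad \Theta_m=1+\frac1{\beta+\dots+\beta^m},\qquad \beta=\frac{1-b}{a}.\tag{1.1}
$$
Thus $E_m>A+B$ for every $m$. The upper bound uses fixed orders and bisection meshes. The lower bound allows unbounded orders in time and space and arbitrarily anisotropic spatial meshes, so it confirms the expectation of [12] on these classes. It also covers local time stepping with a bounded number of simultaneous steps.

The loss is nevertheless limited: $m$ grids always retain the fraction $m/(m+1)$ of the rate of prismatic space-time meshes (Theorem 3.2). This is sharp for solutions of the control problem (Corollary 4.1). A strict gap occurs even for polynomial data and linear elements, where it is caused by the motion of the free boundary (Theorem 5.1 and Example 2).

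The lower bounds apply to every scheme whose output has the stated form. The upper bounds assert that good meshes exist. We do not claim that the indicators of [12] find them.

Several of our tools are classical. Thresholding and stopping rules go back to [3, 4], and the interval decomposition in Theorem 3.2 comes from range searching [2]. Counting subspaces is the method of nonlinear widths [20]. The rank obstruction for moving fronts is familiar from model reduction [15], and the regularity of positive parts is due to Savaré [16].

Section 2 describes the approximations and the smoothness classes. Upper bounds are proved in Section 3 and lower bounds in Section 4. Section 5 treats moving free boundaries, and Section 6 gives examples.

Throughout, $\Omega\subset\mathbb R^n$ is a bounded Lipschitz polytope and $Q=\Omega\times(0,1)$. For $\kappa\in\{0,1\}$ we write $\|\cdot\|_\kappa$ for the norm of $L^2(0,1;H^\kappa(\Omega))$. Gradients of discontinuous finite element functions are taken elementwise. For small $\varepsilon>0$ we put $\ell=\log(1/\varepsilon)$. Positive constants $c,C$ do not depend on $\varepsilon$, on $N$ or on the meshes, and $\simeq$ denotes equivalence up to such constants.

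## 2. Approximation Schemes for Parabolic Optimal Control

We consider the model problem
$$
\min_{u\ge0}\ \tfrac12\|y-y_d\|_0^2+\tfrac\alpha2\|u-u_0\|_0^2,\qquad \partial_ty-\Delta y=f+u,\quad y|_{\partial\Omega}=0,\quad y(0)=y_0,\tag{2.1}
$$
with $\alpha>0$. Its solution is characterized by the state equation together with
$$
-\partial_tp-\Delta p=y-y_d,\quad p|_{\partial\Omega}=0,\quad p(1)=0,\qquad u=w_+,\quad w=u_0-p/\alpha,\tag{2.2}
$$
where $w_+=\max(w,0)$.

We first describe time stepping. Divide $(0,1)$ into finitely many intervals $I$, the *steps*. For each step choose an order $r_I\ge1$, a finite family of simplices in $\bar\Omega$ with disjoint interiors, and a polynomial degree for each simplex. Let $V_I$ be the corresponding space of piecewise polynomials, extended by zero, and put $d_I=\max(1,\dim V_I)$. A *time stepping function* belongs to $\mathbb P_{r_I-1}(I)\otimes V_I$ on each step. Its *cost* is $\sum_Ir_Id_I$. The control of the backward Euler scheme has $r_I=1$.

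Let $\Sigma_N^m$ be the set of sums of at most $m$ time stepping functions of total cost at most $N$. Define
$$
e_N^m(v)=\inf_{v_N\in\Sigma_N^m}\|v-v_N\|_\kappa,\qquad \rho_m(v)=\sup\{s:\ e^m_N(v)=O(N^{-s})\}.
$$
The space-time rate $\rho_{\rm st}(v)$ is defined in the same way from piecewise polynomials on partitions of $Q$ into at most $N$ prisms $K\times I$, with $K$ a simplex. Here the degree is arbitrary but independent of $N$.

Suppose that in such a partition each instant lies in at most $m$ different open time intervals. These intervals can be distributed greedily among $m$ families of disjoint intervals. Hence the piecewise polynomials belong to $\Sigma^m_{CN}$. In this sense $\Sigma_N^m$ includes local time stepping with $m$ rates.

We call a time stepping function *standard* if it has a fixed order $r_1$ in time and uses continuous Lagrange elements of a fixed degree $r_2-1\ge1$ on conforming bisection meshes of $\Omega$. The initial mesh is fixed and compatibly labelled, and no boundary condition is imposed. The closure estimate of [19] gives the following fact.

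**(C)** Given $k\ge1$ simplices of generation at most $G\ge1$, there is a conforming bisection mesh with at most $CkG$ elements in which each of them is a union of elements.

We next describe the smoothness classes. Let $s_1>0$, $s_2>\kappa$ and $0<q<2$, and put
$$
A=\frac{s_2}{s_1(s_2-\kappa)},\quad B=\frac n{s_2-\kappa},\quad \delta=\frac1q-\frac12,\quad a=A\delta,\quad b=B\delta,\quad\gamma=\frac ba .
$$
We always assume $a+b<1$, and we define $\beta,\Theta_m,E_m$ by (1.1). With $h(\tau)=\tau^{s_1/s_2}$ we have
$$
\beta>1,\qquad\beta+\gamma=1/a,\qquad h(\tau)^n=\tau^\gamma,\qquad h(\tau)^{-\kappa}\tau^{s_1}=\tau^{1/A}.\tag{2.3}
$$
The numbers $\lambda_i=(\beta+\dots+\beta^i)/(\beta+\dots+\beta^m)$ increase from $\lambda_0=0$ to $\lambda_m=1$ and satisfy
$$
1-\lambda_{i-1}+\lambda_i/\beta=\Theta_m,\qquad 1\le i\le m.\tag{2.4}
$$

Let $\mathcal B=B^{s_1,s_2}_{q,\infty}(Q)$ be the anisotropic Besov space. We use its atomic description [21, Chapter 5], which needs no moment conditions when $a+b<1$. Put $\tau_j=2^{-j}$ and $h_j=h(\tau_j)$. At level $j\ge0$, tile $\mathbb R^{n+1}$ by boxes $P$ of spatial side $h_j$ and duration $\tau_j$. An *atom* $\psi_P$ is supported in $3P$ and satisfies $|\partial_x^\mu\partial_t^l\psi_P|\le h_j^{-|\mu|}\tau_j^{-l}$ up to a fixed, sufficiently large order. The space $\mathcal B$ consists of the restrictions to $Q$ of the sums $\sum_j\sum_Pc_P\psi_P$ for which
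$$
\sup_j\ \tau_j^{-s_1}\Big(h_j^n\tau_j\sum_{P\text{ of level }j}|c_P|^q\Big)^{1/q}<\infty.
$$
The infimum of this quantity over all representations is a complete quasi-norm on $\mathcal B$. The isotropic case is $s_1=s_2$, and the parabolic case is $s_2=2s_1$.

## 3. Upper Error Bounds for Time Stepping Schemes

Fix orders $r_1>s_1$ and $r_2>\max(s_2,1)$. Let $W_j$ be the tensor product of the discontinuous piecewise polynomials of order $r_1$ on the uniform time grid of size $\tau_j$ with the Lagrange space on a uniform bisection mesh of size $\simeq h_j$. We choose these spaces nested. Each nodal basis function of $W_j$ is supported in time on one dyadic interval of length $\tau_j$.

**Lemma 3.1.** *Let $\|v\|_{\mathcal B}\le1$. There is a finite combination $v_\varepsilon$ of these basis functions such that $\|v-v_\varepsilon\|_\kappa\le C\ell\varepsilon$. The number $\nu(I)$ of its terms with time support $I$ satisfies*
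$$
\nu(I)\le C_0|I|^{-\gamma},\qquad \sum_{|I|=\tau}\nu(I)\le\varepsilon^{-1/\delta}\tau^{\beta-1}.\tag{3.1}
$$
*In particular, only levels $j\le C\ell$ occur.*

*Proof.* Let $g_i$ be the part of level $i$ in a nearly optimal atomic representation of $v$, and put $G_j=\sum_{i\le j}g_i$. Let $\pi_j$ be nodal interpolation into $W_j$. The derivative bounds and the bounded overlap of the atoms give
$$
\|g_i-\pi_jg_i\|_{L^q}\le C\big[(\tau_j/\tau_i)^{r_1}+(h_j/h_i)^{r_2}\big]\tau_i^{s_1},\qquad j\ge i.
$$
Both terms in the bracket are powers of $\tau_j/\tau_i$ with exponent larger than $s_1$. Hence $\|G_j-\pi_jG_j\|_{L^q}\le C\tau_j^{s_1}$.

Put $v_0=\pi_0G_0$ and $v_j=\pi_jG_j-\pi_{j-1}G_{j-1}\in W_j$. Then $v=\sum_jv_j$ in $L^q$ and $\|v_j\|_{L^q}\le C\tau_j^{s_1}$. With $\omega_j=h_j^n\tau_j$, the coefficient vector $z_j$ of $v_j$ therefore satisfies $\|z_j\|_{\ell^q}\le C\omega_j^{-1/q}\tau_j^{s_1}$.

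An element of $W_j$ with coefficients $z$ has $\|\cdot\|_\kappa$ norm at most $Ch_j^{-\kappa}\omega_j^{1/2}\|z\|_{\ell^2}$. Removing the $K\ge0$ largest entries of $z$ leaves a vector of $\ell^2$ norm at most $(K+1)^{-\delta}\|z\|_{\ell^q}$. So keeping the $K$ largest terms of $v_j$ gives an error at most $C\varepsilon_j(K+1)^{-\delta}$, where
$$
\varepsilon_j=h_j^{-\kappa}\omega_j^{-\delta}\tau_j^{s_1}=\tau_j^{(1-a-b)/A}.
$$
The case $K=0$ shows that $\sum v_j$ converges in $\|\cdot\|_\kappa$ and that $\|v\|_\kappa\le C\|v\|_{\mathcal B}$.

Now keep $K_j=\lfloor(\varepsilon_j/\varepsilon)^{1/\delta}\rfloor=\lfloor\varepsilon^{-1/\delta}\tau_j^{\beta-1}\rfloor$ terms of $v_j$, or all of them if there are fewer. The total error is at most $C\sum_j\min(\varepsilon,\varepsilon_j)\le C\ell\varepsilon$. The first bound in (3.1) holds because each interval of level $j$ carries at most $Ch_j^{-n}$ basis functions. $\square$

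By (2.3) and (3.1), the number of terms of $v_\varepsilon$ is at most
$$C\sum_j\min(\tau_j^{-1-\gamma},\varepsilon^{-1/\delta}\tau_j^{\beta-1})\le C\varepsilon^{-(A+B)}.$$
Subdivide all ancestors of the prisms in their supports. This gives a partition into at most $C\ell\varepsilon^{-(A+B)}$ prisms, on each of which $v_\varepsilon$ is a polynomial. We thus recover the known rate
$$
\rho_{\rm st}(v)\ge1/(A+B),\qquad v\in\mathcal B.\tag{3.2}
$$

We now distribute the terms of $v_\varepsilon$ among $m$ time grids. The rule has to vary with time, and a stopping argument selects the intervals on which it is kept fixed.

**Lemma 3.2.** *The function $v_\varepsilon$ is a sum of $m$ standard time stepping functions of total cost at most $Cm\ell^C\varepsilon^{-E_m}$, with $C$ independent of $m$.*

*Proof.* For dyadic intervals $I\subset(0,1)$ put
$$
\mu(I)=\sum_{I'\subseteq I}\nu(I')|I'|^{1-\beta},\qquad \Phi(I)=|I|^{\beta-1}\mu(I).
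$$
By (3.1), $\mu((0,1))\le M:=C\ell\varepsilon^{-1/\delta}$. Moreover $\nu(I)\le\Phi(I)$, and $\Phi$ is increasing under inclusion. The maximal dyadic intervals $R$ with $\Phi(R)\le|R|^{-\gamma}$ will be called *blocks*. They partition $(0,1)$, since $\mu$ vanishes on short intervals.

Fix a block $R$ and put $X=C_0|R|^{-\gamma}$, where we may assume $C_0\ge1$. Every dyadic interval $I$ that meets $R$ has $\nu(I)\le X$. For $I\supset R$ this follows from (3.1), and for $I\subseteq R$ from $\nu(I)\le\Phi(R)$.

Let $1\le Y\le X$. An interval $I\subseteq R$ of length $2^{-l}|R|$ with $\nu(I)\ge Y$ contributes at least $Y2^{l(\beta-1)}$ to $\Phi(R)$. Therefore
$$
\#\{I\subseteq R:\ \nu(I)\ge Y\}\le\sum_{l\ge0}\min\Big(2^l,\ \frac XY2^{-l(\beta-1)}\Big)\le C\Big(\frac XY\Big)^{1/\beta}.\tag{3.3}
$$

Assign each $I\subseteq R$ with $\nu(I)\ge1$, together with its terms, to the first grid $i\ge1$ for which $\nu(I)\ge X^{1-\lambda_i}$. Terms whose time support strictly contains $R$ are restricted to $R$ and assigned to grid 1. The nodes of grid $i$ in $\bar R$ are the endpoints of $R$ and of the intervals $I\subseteq R$ assigned to that grid.

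By (3.3), grid $i$ has at most $CX^{\lambda_i/\beta}$ steps in $R$. On each step, at most one interval of each level is present, and it carries at most $X^{1-\lambda_{i-1}}$ terms. By (C), all their spatial factors lie in the Lagrange space of a mesh with at most $C\ell^2X^{1-\lambda_{i-1}}$ elements. By (2.4), each grid therefore costs at most
$$
C\ell^2X^{\Theta_m}\le C\ell^2|R|^{-\gamma\Theta_m}
$$
on the block $R$.

It remains to sum over the blocks. The parent $R'$ of a block has $\mu(R')>|R'|^{1-1/a}$, by (2.3). Hence the number of blocks of length $\tau$ is at most $\min(\tau^{-1},CM\tau^{1/a-1})$. In particular, every block has length at least $cM^{-a/(1-a)}$. Consider
$$
\min(\tau^{-1},CM\tau^{1/a-1})\,\tau^{-\gamma\Theta_m}.
$$
For $\tau\ge M^{-a}$ this is at most $M^{a+b\Theta_m}$. For $cM^{-a/(1-a)}\le\tau\le M^{-a}$ it is at most $CM\tau^{1/a-1-\gamma\Theta_m}$. The latter function is monotone in $\tau$, and its values at the two ends of the range are at most $CM^{b\Theta_m/(1-a)}$ and $CM^{a+b\Theta_m}$. At most $C\ell$ lengths occur, so
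$$
\sum_R|R|^{-\gamma\Theta_m}\le C\ell M^{\delta E_m}\le C\ell^C\varepsilon^{-E_m}.\qquad\square
$$

Lemmas 3.1 and 3.2 give the following estimate.

**Theorem 3.1.** *Let $a+b<1$, $r_1>s_1$, $r_2>\max(s_2,1)$ and $m\ge1$. For every $v\in\mathcal B$ and all large $N$ there is a sum $v_N$ of $m$ standard time stepping functions, of total cost at most $N$, such that*
$$
\|v-v_N\|_\kappa\le CN^{-1/E_m}(\log N)^C\|v\|_{\mathcal B}.
$$

Since $E_m-(A+B)\le C\beta^{-m}$, Lemma 3.2 also shows that $O(\log\log N)$ grids recover the space-time order on $\mathcal B$ up to logarithms. The next bound requires no smoothness.

**Theorem 3.2.** *A piecewise polynomial of fixed degree on a partition of $Q$ into $N$ prisms belongs to $\Sigma^m_{N'}$ with $N'\le CmN^{1+1/m}$. Consequently, for every $v$,*
$$
\rho_m(v)\ge\frac m{m+1}\,\rho_{\rm st}(v).
$$

*Proof.* Let $0=t_0<\dots<t_L=1$, with $L\le2N$, be the endpoints of the time intervals of the prisms. Put $D=\lceil(2N)^{1/m}\rceil$. Let grid $i$ have as nodes $t_L$ and the $t_l$ with $l$ divisible by $D^{m-i}$. Then grid 1 has at most $D$ steps, and each step of grid $i-1$ splits into at most $D$ steps of grid $i$.

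Consider a prism $K\times I$. Take the steps of grid 1 contained in $I$ and, for $i\ge2$, the steps of grid $i$ that are contained in $I$ while their parent is not. These steps partition $I$. Such a parent contains an endpoint of $I$ in its interior, so at most $2D$ steps of each grid are used. Attach $K$ and its polynomial to each of them. The total cost, including empty steps, is at most $CmDN$. $\square$

If the simplices come from bisection, completing them to meshes of $\Omega$ costs, by (C), at most a further factor proportional to their largest generation.

## 4. Lower Error Bounds for Time Stepping Schemes

We construct a function with $m+1$ layers that are present at the same times but in different places. Successive layers need shorter steps and fewer spatial unknowns. Some grid must then resolve two layers, and it pays for the spatial complexity of one at the time resolution of the other. In this section constants may depend on $m$.

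Fix a closed cube $\Omega_0\subset\Omega$ and put $Q_0=\Omega_0\times[\frac14,\frac34]$. If the maximum in (1.1) is attained by its first entry, let $k_0=\varepsilon^A$ and $T_0=1$. Otherwise let $k_0=T_0=\varepsilon^{A/(1-a)}$. In both cases $T_0=\varepsilon^{-1/\delta}k_0^{1/a}$. For $0\le i\le m$ put
$$
X_i=k_0^{-\gamma(1-\lambda_i)},\qquad k_i=k_0^{1+\gamma\lambda_i/\beta}.
$$
By (2.3) and (2.4),
$$
T_0X_ik_i^\gamma=\varepsilon^{-1/\delta}k_i^{1/a}\quad(i\ge0),\qquad T_0X_{i-1}/k_i=\varepsilon^{-E_m}\quad(i\ge1).\tag{4.1}
$$

Let $W=(\frac14,\frac14+\frac12T_0)$. For layer $i$, divide $W$ into $\lceil T_0/k_i\rceil$ equal *slots*, and choose $\lceil X_i\rceil$ congruent axis-parallel cubes in $\Omega_0$ of side $\simeq h(k_i)$. Since $X_ih(k_i)^n\le1$, the cubes of all layers can be chosen pairwise disjoint. The *boxes* of layer $i$ are the products of its cubes with its slots. By (4.1), their total measure is $\phi_i\simeq\varepsilon^{-1/\delta}k_i^{1/a}$. Put $H_i=\varepsilon\phi_i^{-1/2}$.

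Let $\sigma=1/(6m+6)$ and $Z=(\frac13,\frac23)^n\times(\frac\sigma2,1-\frac\sigma2)$. Choose a nonnegative $\psi\in C_c^\infty((0,1)^{n+1})$ with $\partial_{x_1}^\kappa\psi=1$ on $Z$. For a box $P$ of layer $i$, let $\psi_P$ be the copy of $\psi$ on $P$, normalized so that $\partial_{x_1}^\kappa\psi_P=H_i$ on the image of $Z$. For coefficients $\xi_P\in[0,1]$ put $v_\xi=\sum_P\xi_P\psi_P$. This function is smooth, nonnegative and supported in $Q_0$. Each layer is a sum of multiples of atoms of a single level, so
$$
\|v_\xi\|_{\mathcal B}\le C\sum_ik_i^{-s_1}h(k_i)^\kappa H_i\phi_i^{1/q}=C\sum_ik_i^{-1/A}\,\varepsilon\,\phi_i^\delta\le C.\tag{4.2}
$$

Fix one layer, with $J$ slots of length $k$, $X$ cubes, and $H=H_i$. For $z\in Z$, let $z_P$ be the image of $z$ in the box $P$. For a function $F$ define the array
$$
F[z]=\big(H^{-1}\partial_{x_1}^\kappa F(z_P)\big)_P\in\mathbb R^{J\times X},
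$$
whose rows correspond to the slots. Since $H^2|P|JX=\varepsilon^2$, we have
$$
v_\xi[z]=(\xi_P)_P,\qquad \int_Z|F[z]|^2dz\le JX\varepsilon^{-2}\|F\|_\kappa^2.\tag{4.3}
$$

Put $\theta=1/\ell$ and let $v_N\in\Sigma_N^m$. We say that a step $I$ of one of its grids *serves* the layer if
$$
r_I>\theta|I\cap W|/k\qquad\text{and}\qquad d_I>\theta X.\tag{4.4}
$$
Let $U$ be the set of times in $W$ that lie in no serving step. Let $G(z)$ be the set of slots whose sample time, that is, the time coordinate of $z_P$, lies in $U$.

**Lemma 4.1.** *For small $\varepsilon$ there is a family $\mathcal F$ of at most $e^{CJX}$ pairs $(G,L)$, independent of $N$, $v_N$ and $z$, with the following properties. Each $G$ is a set of slots, and $L\subset\mathbb R^{G\times X}$ is a linear space of dimension at most $2m\theta JX$. For almost every $z$, the restriction of $v_N[z]$ to $G(z)$ lies in $L$ for some $(G(z),L)\in\mathcal F$.*

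*Proof.* Consider one of the $m$ summands. Its derivative $\partial_{x_1}^\kappa$ belongs to the same spaces as the summand itself. Call a step *slow* if the first inequality in (4.4) fails.

On the sample times in a slow step $I$, each column is a polynomial of degree less than $r_I$ in the slot number. These rows thus lie in a space of dimension at most $r_IX$. The sum of these dimensions over the slow steps is at most $\theta JX$.

For $\theta\le\frac12$, a slow step contains at least $r_I$ consecutive sample times. The spaces just described are therefore determined by giving each sample time one of four labels: first in a slow step, among the next $r_I-1$, later in that step, or in no slow step. There are at most $4^J$ labellings.

Any other row in $G(z)$ belongs to a step with $d_I\le\theta X$. It consists of the values of a function in $V_I$ at a translate of a fixed set of $X$ points. Half-spaces cut out at most $(X+1)^{n+1}$ subsets of this set, so simplices cut out at most $(X+1)^{(n+1)^2}$. There are at most $\theta X$ simplices, each of degree at most $X$, and polynomial spaces are translation invariant. Hence the row lies in one of at most $(X+1)^{C\theta X}$ fixed spaces of dimension at most $\theta X$. This number is at most $e^{CX}$, because $\log(X+1)\le C\ell$.

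For a given set $G$, one summand thus lies in one of $4^Je^{CJX}$ spaces of dimension at most $2\theta JX$. Adding the $m$ summands and allowing the $2^J$ choices of $G$ proves the lemma. $\square$

**Lemma 4.2.** *Let $\|g\|_\kappa<\infty$ and let $\varepsilon$ be small. There are coefficients $\xi$ such that*
$$
e_N^m(g+v_\xi)\ge c\varepsilon\qquad\text{for all }N\le c\,\ell^{-2}\varepsilon^{-E_m},
$$
*with $c$ independent of $g$.*

*Proof.* We begin with a volume estimate. Comparison with the Gaussian integral shows that a ball of radius $R\sqrt K$ in $\mathbb R^d$ has volume at most $R^de^{K/2}(2\pi)^{d/2}$. Let $L'\subset\mathbb R^K$ be an affine space of dimension $d\le K/2$, and let $0<\eta<1$. The points of $[0,1]^K$ within distance $\eta\sqrt K$ of $L'$ lie in the product of a $d$-dimensional ball of radius $\sqrt K$ and a $(K-d)$-dimensional ball of radius $\eta\sqrt K$. Their volume is therefore at most
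$$
(2\pi e^2\eta)^{K/2}.\tag{4.5}
$$

We choose the coefficients separately for each layer. Call $z\in Z$ *exceptional* for $\xi$ if there is $(G,L)\in\mathcal F$ with $\#G\ge\sigma J$ and
$$
\operatorname{dist}\big((\xi+g[z])|_G,\ L\big)\le\eta\sqrt{X\,\#G}.
$$
For small $\varepsilon$ we have $2m\theta\le\sigma/2$, so (4.5) applies with $K=X\,\#G$. Let $\xi$ be uniformly distributed in $[0,1]^{J\times X}$, and let $\eta$ be a sufficiently small constant. Then a fixed $z$ is exceptional with probability at most
$$
e^{CJX}(2\pi e^2\eta)^{\sigma JX/2}\le\sigma/2.
$$
By Fubini's theorem we can fix $\xi$ so that the exceptional points occupy at most the fraction $\sigma/2$ of $Z$.

Now let $v_N\in\Sigma_N^m$ and suppose that $|U|\ge3\sigma|W|$ for some layer. As $z$ varies, the sample times cover all of $W$ except a set of measure $\sigma|W|$. The mean of $\#G(z)/J$ over $Z$ is therefore at least $2\sigma$. Hence $\#G(z)\ge\sigma J$ on at least the fraction $\sigma$ of $Z$. At least half of these points are not exceptional, and for almost all of those Lemma 4.1 gives
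$$
\big|(g+v_\xi-v_N)[z]\big|^2\ge\eta^2\sigma JX.
$$
By (4.3), $\|g+v_\xi-v_N\|_\kappa\ge c_1\varepsilon$ with a constant $c_1>0$.

Suppose then that the error is less than $c_1\varepsilon$. Each layer has $|U|<3\sigma|W|$, so all $m+1$ layers are served on a set $W'\subset W$ of measure at least $|W|/2$. Almost every $t\in W'$ lies in at most $m$ steps. One of them, say $I$, therefore serves two layers $i<i'$. By (4.4) and (4.1),
$$
r_Id_I\ge c\,\theta^2|I\cap W|\,\frac{X_{i'-1}}{k_{i'}}=c\,\theta^2\,\frac{|I\cap W|}{T_0}\,\varepsilon^{-E_m}.
$$
Such steps cover $W'$ up to a null set. Summing over them gives $N\ge c\,\ell^{-2}\varepsilon^{-E_m}$, and the lemma follows after decreasing $c$. $\square$

We can now prove the main result.

**Theorem 4.1.** *Let $\kappa\in\{0,1\}$, $s_1>0$, $s_2>\kappa$, $0<q<2$ and $a+b<1$. For every $m\ge1$ and all large $N$,*
$$
c\,(N\log^2N)^{-1/E_m}\le\sup_{\|v\|_{\mathcal B}\le1}e_N^m(v)\le CN^{-1/E_m}(\log N)^C.
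$$
*For all $v\in\mathcal B$ outside a meagre set,*
$$
\rho_m(v)=\frac1{E_m}<\frac1{A+B}\le\rho_{\rm st}(v)\qquad\text{for every }m\ge1.\tag{4.6}
$$
*The same holds outside a relatively meagre subset of the cone $\mathcal C$ of nonnegative functions in $\mathcal B$ supported in $Q_0$.*

*Proof.* The upper bound is Theorem 3.1. The lower bound follows from (4.2) and Lemma 4.2 with $g=0$.

Both $\mathcal B$ and $\mathcal C$ are complete metric spaces. In either of them, let $F_{m,l}$ be the set of $v$ such that $e^m_N(v)\le lN^{-1/E_m-1/l}$ for all $N\ge m$, where $l\in\mathbb N$. This set is closed, because $e_N^m$ is Lipschitz with respect to $\|\cdot\|_\kappa$.

Let $g$ be a point of the space and let $t>0$. Apply Lemma 4.2 to $g/t$ and multiply by $t$. We obtain $e_N^m(g+tv_\xi)\ge ct\varepsilon$ for some $N\simeq\ell^{-2}\varepsilon^{-E_m}$. For small $\varepsilon$, the function $g+tv_\xi$ is therefore not in $F_{m,l}$. It belongs to the space, and $\|tv_\xi\|_{\mathcal B}\le Ct$. Thus $F_{m,l}$ is nowhere dense.

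Outside the union of these sets, $\rho_m(v)\le1/E_m$ for all $m$. Theorem 3.1 and (3.2) give the rest of (4.6). $\square$

**Corollary 4.1.** *Let $\kappa=0$, $m,k\ge1$ and $\eta>0$. There is a problem (2.1) with $u_0=0$, $y_0=0$ and compactly supported $f,y_d\in C^k(Q)$ such that each $v\in\{u,y,p\}$ satisfies*
$$
0<\rho_m(v)\le\Big(\frac m{m+1}+\eta\Big)\rho_{\rm st}(v)<\infty.
$$

*Proof.* Take $s_1=s_2=s$, and choose $q$ so that $a+b=1-\eta'$. Then $b=na$, and the ratio $(A+B)/E_m$ does not depend on $s$. As $\eta'\to0$, we have $\beta\to1$ and $b/(1-a)\to1$, so the ratio tends to $m/(m+1)$. Fix a small $\eta'$. By the Sobolev embedding, $\mathcal B\subset B^{\eta's}_{2,\infty}(Q)\subset C^{k+2}(\bar Q)$ for large $s$.

Choose $v\in\mathcal C$ satisfying (4.6), and put
$$
f=\partial_tv-\Delta v-v,\qquad y_d=v-\alpha(\partial_tv+\Delta v).
$$
Then $(u,y,p)=(v,v,-\alpha v)$ satisfies the state equation and (2.2). The rate $\rho_{\rm st}(v)$ is finite by Theorem 3.2. $\square$

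## 5. Error Bounds for Controls with a Moving Free Boundary

In this section $n\le3$, the polytope $\Omega$ is convex, and $y_0\in H_0^1(\Omega)$. The data $f,y_d,u_0$ belong to $C^\infty(\bar Q)$, and $y_d(\cdot,1)=0$ on $\partial\Omega$. As in [12], the control is approximated by a finite element function. The results of this section do not concern variational discretization [9].

**Lemma 5.1.** *The function $w$ in (2.2) belongs to $H^2(Q)\cap C^2(Q)$.*

*Proof.* By parabolic regularity [10], $y$ and $p$ lie in $L^2(H^2)\cap H^1(L^2)$, and $y(1)\in H^1_0(\Omega)$. The function $\partial_tp$ solves the backward heat equation with source $\partial_t(y-y_d)\in L^2(Q)$ and final value $-(y-y_d)(1)\in H_0^1(\Omega)$. Hence $\partial_tp\in L^2(H^2)\cap H^1(L^2)$, and $w\in H^2(Q)$.

Interior $L^s$ estimates, applied to derivatives, show that $u\in W^{1,s}_{\rm loc}(Q)$ implies $y\in W^{2,s}_{\rm loc}(Q)$ and $p\in W^{3,s}_{\rm loc}(Q)$, for $1<s<\infty$. Start with $s=2$. Since $n+1\le4$, the Sobolev embedding then gives $u\in W^{1,s}_{\rm loc}(Q)$ for all finite $s$. A second application gives $p\in C^2(Q)$. $\square$

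**Lemma 5.2** (cf. [16]). *Let $g\in H^2(\mathbb R^d)$ be supported in a fixed ball. For every unit vector $e$, the derivative $\partial_e^2g_+$ is a measure of total variation at most $2\|\partial_e^2g\|_{L^1}$. If $0<\eta<1$ and $1/q=1-\eta/2$, then $\|g_+\|_{B^{2-\eta}_{q,\infty}}\le C\|g\|_{H^2}$.*

*Proof.* Let $F$ be a smooth convex approximation of the positive part with $F(0)=0$ and $0\le F'\le1$. Then $\partial_e^2F(g)\ge-|\partial_e^2g|$, and $\partial_e^2F(g)$ has integral zero. Passing to the limit gives the first claim. Second differences of $g_+$ with increment $h$ are thus $O(h^2)$ in $L^1$. They are $O(h)$ in $L^2$, since $g_+\in H^1$. Hölder's inequality gives the second claim. $\square$

We also use the direct theorem of [3, 8]: if $0<s<2$ and $s/d>1/q-1/2$, a function in $B^s_{q,q}$ on a Lipschitz polytope in $\mathbb R^d$ can be approximated by continuous linear elements on a bisection mesh with at most $M$ elements, with $L^2$ error at most $CM^{-s/d}$ times its norm. For $d\le4$ we have $(2-\eta)/d>(1-\eta)/2$. The theorem therefore applies to the spaces in Lemma 5.2, with $s$ arbitrarily close to 2.

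A *nondegenerate moving point* of the free boundary is a point of $Q$ at which
$$
w=0,\qquad\nabla_xw\ne0,\qquad\partial_tw\ne0,\qquad D_x^2w\ne0.\tag{5.1}
$$

**Lemma 5.3.** *Let (5.1) hold at $(x_*,t_*)$. There is an open interval $W\ni t_*$ with the following property. Let $I\subset W$ be an interval of length $k$, and let $v\in\mathbb P_{r-1}(I)\otimes V$. Here $V$ consists of the piecewise linear functions, continuous or not, on a shape-regular mesh of $\Omega$ with $M$ elements. Then*
$$
\|u-v\|^2_{L^2(\Omega\times I)}\ge c\,k\big[(k/r)^3+M^{-4/n}\big],
$$
*where $c$ depends on the mesh only through its shape constant. If $r=1$, the term $(k/r)^3$ can be replaced by $k^2$.*

*Proof.* We may assume that $\partial_{x_1}w\ne0$ at the point, and we write $x=(x_1,x')$. Near the point, the zero set of $w$ is a $C^2$ graph $x_1=\zeta(x',t)$ with $|\partial_t\zeta|\ge c$. There
$$
\partial_{x_1}^2u=1_{\{w>0\}}\partial_{x_1}^2w+|\partial_{x_1}w|\,\delta_0(x_1-\zeta),\tag{5.2}
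$$
where $\delta_0$ is the Dirac measure. Take $W$ short.

Let $J=J_0r$ and $h=k/(\Lambda J)$, with large constants $J_0\in\mathbb N$ and $\Lambda$. Let $t_1,\dots,t_J$ be the midpoints of $J$ equal parts of $I$. Let $x'_l$ run through a lattice of spacing $2h$ in a small fixed neighbourhood of $x_*'$. There are $\simeq h^{1-n}$ such points; for $n=1$ they are omitted. Let $\Psi$ be a product of smooth nonnegative functions of one variable, each supported in $(-1,1)$ and positive at $0$. Put
$$
\Psi_{ijl}(x,t)=\Psi\Big(\frac{x_1-\zeta(x_l',t_j)}h,\ \frac{x'-x'_l}h,\ \frac{t-t_i}h\Big).
$$
For large $\Lambda$ these functions have disjoint supports in $\Omega\times I$, and the support misses the graph when $i\ne j$.

For a function $F$, let $S_l(F)$ be the $J\times J$ matrix with entries $\int F\,\partial_{x_1}^2\Psi_{ijl}$. Since $v$ is a sum of $r$ products of a function of $t$ and a function of $x$, the rank of $S_l(v)$ is at most $r\le J/2$.

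By (5.2), $S_l(u)$ is the sum of a diagonal matrix with diagonal entries at least $ch^n$ and a matrix with entries $O(h^{n+1})$. The latter has Frobenius norm at most $CJh^{n+1}\le Ch^n$. For large $J_0$, the Eckart–Young theorem gives
$$
\|S_l(u-v)\|_F\ge\big(c\sqrt{J/2}-C\big)h^n\ge c'\sqrt J\,h^n.
$$
The functions $\partial_{x_1}^2\Psi_{ijl}$ are orthogonal, with squared norms $\simeq h^{n-3}$. Bessel's inequality yields
$$
\|u-v\|^2_{L^2(\Omega\times I)}\ge c\,h^{3-n}\,h^{1-n}\,Jh^{2n}=cJh^4\ge c\,k(k/r)^3.
$$

For the second term, shorten $W$ if necessary. Choose a ball $D\subset\Omega$ and a unit vector $e$ such that $w>0$, $|\partial_e^2w|\ge c$ and $|\partial_tw|\ge c$ on $D\times W$. Let $D'$ be the concentric ball of half the radius. If an element $K$ meets $D'$, shape regularity shows that $K\cap D$ contains a ball of radius at least $c|K\cap D'|^{1/n}$. On that ball, the squared $L^2$ distance of $u(t)$ from the affine functions is at least $c|K\cap D'|^{1+4/n}$. Summing over $K$ and using Hölder's inequality gives $\|u(t)-v(t)\|^2_{L^2(\Omega)}\ge cM^{-4/n}$ for each $t\in I$.

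If $r=1$, then $v$ is constant in time while $|\partial_tu|\ge c$ on $D\times I$. The squared error is then at least $ck^3$. $\square$

**Theorem 5.1.** *Under the assumptions of this section the following statements hold.*

*(i) For every $\eta>0$, linear elements on bisection meshes approximate $u$ with $N$ unknowns and $L^2(Q)$ error $O(N^{-\rho+\eta})$, where $\rho$ is given below. No assumption on the free boundary is needed.*

| approximation | $\rho$ |
|---|---|
| one time grid, piecewise constant in time | $2/(n+2)$ |
| one time grid, piecewise linear in time | $6/(3n+4)$ |
| isotropic simplicial mesh of $Q$ | $2/(n+1)$ |

*(ii) Suppose that (5.1) holds at some point. Let $v$ be a time stepping function of cost $N$, with arbitrary steps and orders, that uses linear elements on uniformly shape-regular meshes of $\Omega$. Then*
$$
\|u-v\|_0\ge cN^{-6/(3n+4)}.
$$
*If all $r_I=1$, then $\|u-v\|_0\ge cN^{-2/(n+2)}$.*

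*Proof.* (i) Extend $w$ to a compactly supported function in $H^2(\mathbb R^{n+1})$. The last line of the table follows from Lemma 5.2 and the direct theorem with $d=n+1$.

Let $\Pi_k$ be the $L^2$ projection onto the discontinuous piecewise linear functions of time on a uniform grid of size $k$. For almost every $x$ and every step $I$,
$$
\|(u-\Pi_ku)(x,\cdot)\|_{L^2(I)}\le k^{3/2}\,|\partial_t^2u(x,\cdot)|(I).
$$
Square, sum over $I$, apply Lemma 5.2 with $d=1$, and integrate in $x$. This gives $\|u-\Pi_ku\|_0\le Ck^{3/2}$.

On a step $I$, the two Legendre coefficients of $\Pi_ku$ are time averages of $u$ with bounded weights. By Lemma 5.2 with $d=n$ and Minkowski's inequality, their Besov norms are at most $Ck^{-1/2}\|w\|_{L^2(I;H^2)}$. Apply the direct theorem to each of them and take the overlay of the two meshes. For any $s<2$, the total error is at most $C(k^{3/2}+M^{-s/n})$ at cost $CM/k$. Balancing the two terms gives the second line. For piecewise constants, $k^{3/2}$ is replaced by $k$, since $u\in H^1(Q)$. This gives the first line.

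(ii) Put $\varepsilon=\|u-v\|_0$ and $k_I=|I\cap W|$. By Lemma 5.3,
$$
\sum_Ik_I\big[(k_I/r_I)^3+d_I^{-4/n}\big]\le C\varepsilon^2.
$$
The steps for which the bracket is at most $2C\varepsilon^2/|W|$ cover at least half of $W$. Each of them has $r_I\ge ck_I\varepsilon^{-2/3}$ and $d_I\ge c\varepsilon^{-n/2}$. Hence $N\ge c\varepsilon^{-2/3-n/2}$. If all $r_I=1$, the same argument gives $N\ge c\varepsilon^{-1-n/2}$. $\square$

## 6. Examples

**Example 1.** The table lists the rates $1/E_m$ of Theorem 4.1 for $n=2$. The first class is isotropic, with the error in $L^2(Q)$. The second is parabolic, with the error in $L^2(0,1;H^1(\Omega))$.

| $(s_1,s_2,q,\kappa)$ | $m=1$ | $m=2$ | $m=3$ | space-time |
|---|---|---|---|---|
| $(2,\,2,\,1,\,0)$ | $1/2$ | $3/5$ | $7/11$ | $2/3$ |
| $(3/2,\,3,\,10/9,\,1)$ | $9/25$ | $15/34$ | $57/122$ | $1/2$ |

The second entry of the maximum in (1.1) is the larger one exactly when $a+b\Theta_m>1$. In the table this happens for the second class with $m=1$. The functions constructed in Section 4 then concentrate all their layers in a short burst. In the other cases the layers extend over a fixed time interval.

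**Example 2.** Let $\Omega=(0,1)^n$ with $n\le3$, and let $f=y_d=y_0=0$ and $u_0=x_1^2-t$. Comparison with the zero control gives $\|u\|_0\le2\|u_0\|_0$. The interior estimates in Lemma 5.1 are therefore uniform for $\alpha\ge1$, and $w\to u_0$ in $C^2_{\rm loc}(Q)$ as $\alpha\to\infty$. For all large $\alpha$, condition (5.1) thus holds at a point near $x_1=\frac12$, $t=\frac14$.

For $n=2$ and shape-regular linear elements, the best rate for the control is then $1/2$ with piecewise constants in time. It is $3/5$ for time stepping of arbitrary order on one grid. Isotropic space-time refinement reaches $2/3$.
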